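\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round,semicolon,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ttd}{\mathrm{ttd}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Zpos}{\mathbb{Z}_{>0}}
\newcommand{\pb}[1]{\textnormal{\textsc{#1}}}

\title{The Hardness Duality of Degree Planning:\\
A Short Proof from Vertex Cover Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turaev, John, and Awad proved that the two objectives of degree planning are hard for different reasons. Time to degree is polynomial when terms have unbounded capacity, and strongly NP-complete, even without prerequisites, when a finite capacity is part of the input. Credit load is polynomial on conjunctive, mandatory curricula, and strongly NP-complete once either disjunctive prerequisites or overlapping electives are allowed, whatever the capacity. We give a short proof of the whole theorem whose only imported result is the NP-hardness of \pb{Vertex Cover}. The algorithm for time follows from one induction, and the statements about load follow from one description of the sets of courses a student can take. The capacity case is a restatement of the strong NP-hardness of \pb{Bin Packing}, which the original proof quotes. We prove it directly, with one term per vertex, two courses per edge, and a single congruence.
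\end{abstract}

\section{Introduction}\label{sec:intro}

A student planning a degree may wish to finish in few terms or to take few credits. \citet{turaev2026} study both objectives in a model with three features: prerequisites that offer alternatives, requirements that ask for credits from a pool of electives, and a limit on the credits in a term. Their main result, the \emph{duality of hardness} (their Theorem~8), attributes the difficulty of the first objective to the credit limit, and the difficulty of the second to the other two features.

Their proof has three branches. The algorithm for time uses a min--max level function, a lower-bound lemma, and a schedule built from a chosen witness in every clause, first for mandatory courses and then for electives. The hardness of load uses two reductions from \pb{Set Cover}, one of which is then specialized to \pb{Vertex Cover}. The hardness of time is identified with the strong NP-hardness of \pb{Bin Packing}. The most substantial part of the argument therefore lies behind a citation, in the numerical encoding of three-dimensional matching given by \citet{gj1979}.

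In this paper we prove the full theorem, that part included, from one graph problem. The proof has three components.

\begin{enumerate}[label=(\arabic*),nosep,leftmargin=2.2em]
\item Without a capacity bound, one induction shows that taking every available course in every term is fastest. Levels, witnesses, and the separate mandatory case are not needed.
\item With the capacity in the input, we reduce \pb{Vertex Cover} directly to time to degree. The vertices are named by large consecutive integers and the edge $\{a,b\}$ is encoded by $a^2b^2$. Reducing modulo $v$ shows that the term of a vertex $v$ can hold only edges incident with $v$. This reduction is the main contribution.
\item For load, an edge is read either as an elective pool or as a disjunctive prerequisite. One argument gives both hardness results, with unit credits and at every capacity.
\end{enumerate}

Section~\ref{sec:related} credits earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions. Sections~\ref{sec:free}, \ref{sec:capacity}, and~\ref{sec:load} treat the three components in order, ending with the duality theorem. Section~\ref{sec:conclusion} compares the two proofs.

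\section{Related work}\label{sec:related}

\paragraph{Complexity of course selection.} The model and the duality theorem are due to \citet{turaev2026}, and we know of no other proof of the theorem. Our Lemma~\ref{lem:taken} adapts to arbitrary capacity their Lemma~2, which they use for comparing programs; we prove it here. Representing an edge by a course with two alternative prerequisites appears in their paper and, earlier, in \citet{ckm2016}. Our load instances are unit-credit graph cases of these known constructions, and the saving lies in treating them together.

\paragraph{Scheduling and planning with alternatives.} Computing earliest times under AND/OR precedence is classical \citep{mss2004}, and repeatedly adding everything available is the standard reachability computation for planning without deletions \citep{bg2001}. Section~\ref{sec:free} applies this idea as it stands.

\paragraph{Strong hardness of bin packing.} The textbook proof passes from \pb{3-Dimensional Matching} through \pb{4-Partition} to \pb{3-Partition} \citep[Section~4.2]{gj1979}. For bin packing the last step can be skipped \citep[Chapter~9]{papa1994}. What remains stores the indices of three element classes in separate digits, decodes them in turn, and uses further offsets to keep ``actual'' and ``dummy'' copies of the elements apart. Much more elaborate reductions from \pb{Vertex Cover} have recently been used for the stronger purpose of additive inapproximability \citep{openai2026,doronarad2026}.

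Several devices in our reduction are familiar. The two copies of an edge resemble actual and dummy copies, and they orient the edge as in graph balancing \citep{eks2014}. Large items that give the bins different residual capacities are standard, as is forcing equality by counting the total size; see, for example, \citet{jkms2013}. Using squares to exclude unintended additive coincidences goes back at least to \citet{behrend1946}. We have not found the encoding $a^2b^2$, with its test modulo a vertex, in the literature.

\section{Preliminaries: notation and the reference problem}\label{sec:prelim}

For a weight map $w$ we put $w(X)=\sum_{v\in X}w(v)$. A \emph{monotone CNF formula} $\varphi$ over $V$ is a list of nonempty subsets of $V$, its \emph{clauses}, and $X\models\varphi$ means that $X$ meets every clause. This property passes to supersets of $X$. A problem is \emph{strongly NP-hard} if it is NP-hard on instances whose integers are bounded by a fixed polynomial in the instance length.

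A \emph{vertex cover} of a simple graph $G=(U,E)$ is a set of vertices meeting every edge, and $\tau(G)$ is the least size of one. We import the following result only.

\begin{proposition}[Hardness of \pb{Vertex Cover} \citep{karp1972}]\label{prop:vc}
Given a simple graph $G=(U,E)$ with $E\neq\emptyset$ and an integer $0\le t\le |U|$, it is NP-hard to decide whether $\tau(G)\le t$.
\end{proposition}

\section{The model}\label{sec:model}

We recall the model of \citet{turaev2026}.

\begin{definition}[Curriculum]
A \emph{curriculum} $C=(V,w,P,R,\kappa)$ has a set $V$ of $n$ courses, credit weights $w:V\to\Zpos$, a monotone CNF \emph{prerequisite} $P(v)$ for each course, a set $R$ of \emph{requirement groups} $(S,r)$ with $S\subseteq V$ and $0\le r\le w(S)$, and a \emph{capacity} $\kappa\in\Zpos\cup\{\infty\}$. Its \emph{support digraph}, with an arc $u\to v$ whenever $u$ occurs in $P(v)$, must be acyclic. A set $X\subseteq V$ is \emph{complete} if $w(X\cap S)\ge r$ for all $(S,r)\in R$.
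\end{definition}

\begin{definition}[Plans and objectives]
A \emph{plan} is a sequence $(T_1,\dots,T_m)$ of $m\ge0$ disjoint subsets of $V$, its \emph{terms}; their union is its \emph{taken set}. It is \emph{feasible} if, for every $i$,
\begin{enumerate}[label=(F\arabic*),nosep,leftmargin=3em]
\item $w(T_i)\le\kappa$, and
\item $T_1\cup\dots\cup T_{i-1}\models P(v)$ for all $v\in T_i$.
\end{enumerate}
The \emph{plan language} $L(C)$ consists of the feasible plans with complete taken set. Over $L(C)$, the least number of terms is $\ttd(C)$ and the least weight of a taken set is $\load(C)$, with $\min\emptyset=+\infty$. Given $C$ and an integer $B$, \pb{Time-to-Degree} asks whether $\ttd(C)\le B$, and \pb{Min-Load} asks whether $\load(C)\le B$.
\end{definition}

\begin{definition}[Fragments]
The \emph{disjunctive width} of $C$ is its largest clause size. We call $C$ \emph{conjunctive} if all clauses are singletons, and \emph{prerequisite-free} if there are no clauses. It is \emph{mandatory} with \emph{target} $M\subseteq V$ if its groups are exactly the pairs $(\{v\},w(v))$ with $v\in M$. It has \emph{free capacity} if $\kappa=\infty$.
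\end{definition}

\section{Time to degree under free capacity}\label{sec:free}

Without a credit limit, taking a course early can do no harm.

\begin{theorem}[Taking everything available is fastest]\label{thm:free}
Let $C$ have free capacity, and put
\[
X_0=\emptyset,\qquad X_i=\{v\in V: X_{i-1}\models P(v)\}\quad(i\ge1).
\]
Then $\ttd(C)=\min\{m: X_m\text{ is complete}\}$, and this value is computable in polynomial time.
\end{theorem}

\begin{proof}
Satisfaction passes to supersets. By induction on $i$, therefore, $X_{i-1}\subseteq X_i$, and the first $i$ terms of any feasible plan lie in $X_i$. The plan $(X_1\setminus X_0,\dots,X_m\setminus X_{m-1})$ is feasible and takes all of $X_m$. Completeness also passes to supersets, so the formula follows. The chain is constant from its first repetition onward, so it suffices to compute and test $X_0,\dots,X_n$.
\end{proof}

\begin{remark}[The level formula]
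Theorem~3 of \citet{turaev2026} expresses the answer through the level $h(v)=1+\max_{A\in P(v)}\min_{u\in A}h(u)$, where $\max\emptyset=0$. For $i\ge1$ we have $h(v)\le i$ exactly when every clause of $P(v)$ contains a course of level at most $i-1$. Hence $X_i=\{v:h(v)\le i\}$, and the two formulas agree.
\end{remark}

\section{Time to degree under bounded capacity}\label{sec:capacity}

The reduction gives each vertex a term. Each edge has a \emph{heavy} course that must go to the term of one of its endpoints, and \emph{tokens} close all but $t$ of the terms to heavy courses.

\begin{theorem}[Capacity encodes vertex cover]\label{thm:capacity}
With a finite capacity as part of the input, \pb{Time-to-Degree} is strongly NP-hard on prerequisite-free curricula in which every course is mandatory.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $G=(U,E)$ and $t$ be as in Proposition~\ref{prop:vc}, and let $N=|U|\ge2$. Name the vertices by the integers $N^6+1,\dots,N^6+N$, and put
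\[
c_{\{a,b\}}=a^2b^2,\qquad d_v=\sum_{e\in E:\,v\in e}c_e,\qquad D=1+2\sum_{e\in E}c_e .
\]
Thus $v$ divides $d_v$, and $d_v<D/2$. The capacity is $\kappa=ND+(N-1)$. The courses are the following, each of weight $Nq+\rho$.
\begin{center}
\begin{tabular}{lcc}
\toprule
courses & quotient $q$ & remainder $\rho$\\
\midrule
an \emph{anchor} for each vertex $v$ & $D-d_v$ & $0$\\
a \emph{light} course for each edge $e$ & $c_e$ & $0$\\
a \emph{heavy} course for each edge $e$ & $c_e$ & $1$\\
$N-t$ \emph{tokens} & $0$ & $N-1$\\
\bottomrule
\end{tabular}
\end{center}
The construction takes polynomial time, and the weights and the capacity are positive integers of value $O(N^{27})$. It remains to show that the courses fit into $N$ terms if and only if $\tau(G)\le t$.

Since $\kappa<N(D+1)$, the quotients in a term that respects the capacity sum to at most $D$. Since $\sum_v d_v=2\sum_e c_e$, the quotients of all courses sum to $ND$. A distribution of all the courses among $N$ terms is therefore feasible if and only if
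\begin{equation}\tag{$*$}
\text{in each term, the quotients sum to exactly $D$ and the remainders to at most $N-1$.}
\end{equation}

\emph{From a cover to a plan.} If $\tau(G)\le t$, choose a cover $K$ of size exactly $t$. Give each vertex a term containing its anchor, and add a token if the vertex is outside $K$. For each edge, place the heavy course at an endpoint in $K$ and the light course at the other endpoint. The quotients at $v$ sum to $(D-d_v)+d_v=D$. The nonzero remainders at $v$ come either from one token or from at most $N-1$ heavy courses. So $(*)$ holds.

\emph{From a plan to a cover.} Suppose $(*)$ holds. Anchors have quotient greater than $D/2$, so each term contains exactly one, and we name the term after that anchor's vertex. The quotients of the edge courses in term $v$ then sum to $d_v$. Summing over these courses, with $\{a,b\}$ the edge of each, we obtain
\[
\sum (a-v)^2(b-v)^2\;\equiv\;\sum a^2b^2\;=\;d_v\;\equiv\;0\pmod v .
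\]
The left side has at most $2|E|<N^2$ summands, each nonnegative and less than $N^4$. It is thus less than $N^6<v$, so it is zero, and every summand vanishes. In other words, \emph{every edge course lies in the term of one of its endpoints}.

By $(*)$, a token shares its term with no other token and with no heavy course. Exactly $t$ terms therefore have no token, and they contain all the heavy courses. Their $t$ vertices cover every edge.
\end{proof}

\section{Load, and the duality theorem}\label{sec:load}

The load of a plan depends only on its taken set, and these sets can be described without reference to terms.

\begin{lemma}[Taken sets]\label{lem:taken}
A set $X\subseteq V$ is the taken set of a feasible plan if and only if $w(v)\le\kappa$ and $X\models P(v)$ for every $v\in X$.
\end{lemma}

\begin{proof}
Necessity follows from (F1) and (F2). Conversely, take the courses of $X$ one per term, in a topological order of the support digraph. For $v\in X$, each clause of $P(v)$ contains a course of $X$, and that course precedes $v$.
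\end{proof}

\begin{proposition}[Without choice, load is a closure]\label{prop:closure}
Let $C$ be conjunctive and mandatory with target $M$, and let $\cl(M)$ consist of $M$ and its ancestors in the support digraph. Then $\load(C)=w(\cl(M))$ if every course of $\cl(M)$ has weight at most $\kappa$, and $\load(C)=+\infty$ otherwise. One graph traversal computes this value.
\end{proposition}

\begin{proof}
As all clauses are singletons, $\cl(M)$ is the least set $X\supseteq M$ such that $X\models P(v)$ for all $v\in X$. Apply Lemma~\ref{lem:taken}.
\end{proof}

\begin{theorem}[Either kind of choice encodes vertex cover]\label{thm:load}
For every fixed $\kappa\in\Zpos\cup\{\infty\}$, \pb{Min-Load} is strongly NP-hard with unit credits on each of two classes:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item prerequisite-free curricula whose requirement groups may overlap;
\item mandatory curricula of disjunctive width two.
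\end{enumerate}
\end{theorem}

\begin{proof}
Given $G=(U,E)$, make each vertex a unit-credit course without prerequisites. For each edge $\{a,b\}$ add, in case~(i), the group $(\{a,b\},1)$, and in case~(ii), a mandatory unit-credit course with prerequisite $a\vee b$. By Lemma~\ref{lem:taken}, the taken sets of the plans in $L(C)$ are exactly the vertex covers, joined in case~(ii) with all the edge courses. The load is thus $\tau(G)$ in case~(i) and $\tau(G)+|E|$ in case~(ii). Apply Proposition~\ref{prop:vc}, with $B=t$ and $B=t+|E|$ respectively.
\end{proof}

We can now state Theorem~8 of \citet{turaev2026}, with the restrictions of its component results written out.

\begin{theorem}[Duality of hardness]\label{thm:duality}
The two planning problems have the following complexity.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
 & free capacity & finite capacity, given in the input\\
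\midrule
\pb{Time-to-Degree} & polynomial & strongly NP-complete\\
\pb{Min-Load} & strongly NP-complete & strongly NP-complete\\
\bottomrule
\end{tabular}
\end{center}
Their sources of hardness are disjoint, in the following sense.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Under free capacity, time is polynomial for arbitrary prerequisites and requirement groups. With the capacity in the input, it is strongly NP-complete already on prerequisite-free, mandatory curricula.
\item At every capacity, finite or infinite, load is strongly NP-complete on mandatory curricula of disjunctive width two, and on prerequisite-free, unit-credit curricula with overlapping groups.
\item On conjunctive, mandatory curricula, load is polynomial, whatever the capacity.
\end{enumerate}
\end{theorem}

\begin{proof}
Both problems are in NP: deleting the empty terms of a plan leaves at most $n$ terms, and feasibility, completeness, and the bound can then be checked from their definitions. Part~(a) is Theorems~\ref{thm:free} and~\ref{thm:capacity}, part~(b) is Theorem~\ref{thm:load}, and part~(c) is Proposition~\ref{prop:closure}. The table follows from (a) and~(b).
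\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three hard cases of the duality all express the same choice, that of an endpoint for each edge of a graph. An elective pool or a disjunctive prerequisite makes the choice through which courses are taken, and a capacity makes it through when they are taken.

The two proofs can be compared with or without the strong NP-hardness of \pb{Bin Packing}. If that result is granted, as it is in the original, Theorem~\ref{thm:capacity} is immediate on reading items as courses and bins as terms. The rest of our proof is then five short paragraphs, with no level function, no witnesses, no passage through \pb{Set Cover}, and no separate treatment of load at finite capacity. If it is not granted, Section~\ref{sec:capacity} also replaces the route through three-dimensional matching and its digit-by-digit decoding by one counting identity and one congruence. The price is a larger polynomial bound on the weights, which does not affect strong NP-hardness. The results of \citet{turaev2026} outside the duality theorem, such as weak hardness for a single elective group and the two comparison problems, are not treated here.

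\end{document}
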